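\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{Theorem}{Theorem}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{A short proof of the Asadi--Devroye theorem on zero-error communication with noisy feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discrete memoryless channel (DMC) whose feedback link is a second DMC, and suppose that both have positive zero-undetected-error capacity. Asadi and Devroye showed that the adaptive zero-error capacity is then at least the zero-undetected-error capacity of the forward channel. It equals the Shannon capacity if, in addition, the nonzero forward transition probabilities factorize on the support of a capacity-achieving input distribution. We give a short, self-contained proof of both statements. Sending running sums of the messages turns every duplicate into a zero, so no state bits have to be synchronized. For factorizing channels the codebook is the maximizer of one set function, and its analysis needs no random coding, types or expurgation.
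\end{abstract}

\section{Introduction}

A block code can carry information over a DMC with no errors at all only if some two inputs have no output in common \cite{Shannon56}. Variable-length codes with perfect feedback need much less. Massey \cite{Massey07} observed that they reach the Shannon capacity $C$ as soon as the channel has a \emph{disprover}, an output that one input can produce and another cannot.

Asadi and Devroye \cite{Asadi17} studied feedback that passes through a noisy channel. Their main result \cite[Theorem 2]{Asadi17} involves the zero-undetected-error capacity $C_{0u}$ \cite{Forney68}, for which the decoder may erase but may never be wrong. If $C_{0u}$ is positive in both directions, then the adaptive zero-error capacity is at least the forward $C_{0u}$. If moreover the nonzero forward transition probabilities have the form $A(x)B(y)$ on the support of a capacity-achieving input distribution, then it equals the forward $C$.

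Their proof has three parts. The first repeats a codeword until it is acknowledged, and detects duplicates by tracking a state bit at each terminal, as in \cite{Massey07} and in the alternating bit protocol \cite{Bartlett69}. The second quotes the theorem of Csisz\'ar and Narayan \cite{Csiszar95} that $C_{0u}=C$ for factorizing channels. The shortest proof of that theorem known to us \cite[Proposition I.6]{Bunte14} is a reduction to the coding theorem for maximum-likelihood decoding with ties erased. It passes to a constant-composition subcode, and needs expurgation to control the maximal erasure probability. The third part quotes the converse for channels with feedback.

{\bf Contribution.}
We prove the whole result using only the weak law of large numbers and elementary properties of entropy and mutual information. In Theorem~\ref{thm:factor} we obtain the codes for factorizing channels directly, by maximizing one set function. Deleting a word from the maximizer bounds the erasure probability, and adding a word bounds the size. In Theorem~\ref{thm:main}, the result of \cite{Asadi17}, we keep the repeat-until-acknowledged rule but send running sums of the messages. One subtraction then replaces the two state bits and their case analysis.

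Several ideas are borrowed. Bounding the size of a code that cannot be enlarged is Feinstein's method \cite{Feinstein54}, and Barman and Fawzi \cite{Barman15} treat ordinary channel coding as a coverage problem. What we add is a weighted penalty, which keeps most of each codeword's output probability out of reach of \emph{all} other codewords. Taking differences to turn duplications into zeros is standard for duplication channels \cite{Jain16,Kovacevic19}. Sahai \cite{Sahai07} avoided forward sequence numbers in another way, with random rateless codes and a block counter fed back modulo two. Our converse is the usual variable-length argument \cite{Burnashev76,Polyanskiy11}, written out for completeness.

\section{Definitions}

Logarithms are to base $2$. We write $z^j=(z_1,\dots,z_j)$, and use boldface for words of length $n$.

{\bf Channels.}
A DMC $(\cX,\cY,W)$ has finite alphabets and acts on words by $W^n(\by|\bx)=\prod_j W(y_j|x_j)$. The outputs reachable from a word $\bx$, and from a set $\cC\subseteq\cX^n$, are
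\[
S(\bx)=\{\by: W^n(\by|\bx)>0\},\qquad S(\cC)=\bigcup_{\bx\in\cC}S(\bx).
\]
A \emph{disprover triple} $(x_c,x_e,y_c)$ satisfies $W(y_c|x_c)>0$ and $W(y_c|x_e)=0$. As in \cite{Asadi17}, the labels $(f)$ and $(b)$ mark the forward and backward channels, whose noises are independent.

{\bf Shannon capacity $C$.}
Let $I(Q,W)$ be the mutual information across $W$ when the input has distribution $Q$. We use $C$ only through the formula $C=\max_Q I(Q,W)$. A maximizer is called capacity-achieving.

{\bf Zero-undetected-error capacity $C_{0u}$.}
For a codebook $\cC\subseteq\cX^n$, the decoder outputs a codeword if it is the only one that can reach the received word, and erases otherwise. It is never wrong, and the erasure probability of $\bx\in\cC$ is
\begin{equation}
\lambda(\bx)=W^n\big(S(\cC\setminus\{\bx\})\,\big|\,\bx\big). \label{eq:erasure}
\end{equation}
The capacity $C_{0u}$ is the supremum of the rates $R$ such that, for every $\epsilon>0$ and all large $n$, some codebook with at least $2^{nR}$ words has $\max_{\bx\in\cC}\lambda(\bx)\le\epsilon$.

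{\bf Adaptive zero-error capacity with feedback.}
The transmitter has independent messages $m_1,m_2,\dots$, each uniform on a finite set $\cM$. At each time it chooses a forward input from the messages it has started and the past backward outputs. From the same data it decides when to start the next message. The receiver chooses each backward input from the past forward outputs. After each channel use it may announce a message, based on the forward outputs alone. In particular, it is not told when a new message starts.

Such a code is \emph{zero-error} if, with probability one, the announcements are exactly $m_1,m_2,\dots$ and each message is announced before the next one starts. Let $D_i$ be the number of channel uses spent on $m_i$, including those spent waiting for feedback. The expected rate over $k$ messages is
\[
\bar R_k=\frac{k\log|\cM|}{E[D_1+\dots+D_k]},
\]
and the expected delay per bit is $1/\bar R_k$. The capacity $C_{0fa}^{noisy}$ is the supremum of $\liminf_k\bar R_k$ over zero-error codes. It is denoted by $C_{0fa}$ when the backward channel is the noiseless channel on $\cY_{(f)}$.

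In \cite{Asadi17} the scheme runs on a sequence of messages, while the rate is written for a single one, as $\bar R_1$. Our bounds hold for every $k$, so they cover either convention.

\section{Adaptive zero-error communication with noisy feedback}

We first construct the block codes needed for tightness, and then turn block codes into adaptive zero-error codes.

\subsection{Factorizing channels}

On a factorizing channel, every output distribution is one fixed measure $B$ conditioned on a reachable set. A good codebook is therefore a family of reachable sets with little overlap under $B$. We find one by rewarding the measure of the union and charging for the measure of each set.

\begin{Theorem}[Csisz\'ar and Narayan \cite{Csiszar95}]
\label{thm:factor}
Let $Q$ be an input distribution for a DMC $W$. Suppose that there are positive functions $A$ and $B$ with $W(y|x)=A(x)B(y)$ whenever $Q(x)W(y|x)>0$. Then $C_{0u}\ge I(Q,W)$.
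\end{Theorem}

\begin{IEEEproof}
Discard the inputs with $Q(x)=0$. Let $(X,Y)$ have law $Q(x)W(y|x)$, and let $P$ be the law of $Y$. Fix $0<\epsilon<1$ and
\[
R<I(Q,W)=E[\log A(X)]+E\Big[\log\frac{B(Y)}{P(Y)}\Big].
\]
Replacing $(A,B)$ by $(tA,B/t)$ for a suitable $t>0$, we may assume that the first expectation exceeds $0$ and the second exceeds $R$. Extend $A,B,P,Q$ to words by products, and to sets of words by sums. By the weak law of large numbers, the sets
\[
T=\{\bx: A(\bx)\ge 1\},\quad G=\{\by: B(\by)\ge 2^{nR}P(\by)\}
\]
satisfy $Q(T)\to1$ and $P(G)\to1$ as $n\to\infty$. Summing $W^n(\by|\bx)=A(\bx)B(\by)$ over $\by\in S(\bx)$ gives $B(S(\bx))=1/A(\bx)$. Hence $B(S(\bx))\le1$ for $\bx\in T$, and
\begin{equation}
W^n(U|\bx)=\frac{B(U\cap S(\bx))}{B(S(\bx))}\qquad\text{for all }U\subseteq\cY^n. \label{eq:cond}
\end{equation}

Choose $\cC\subseteq T$ to maximize
\[
\Phi(\cC)=B(S(\cC))-(1-\epsilon)\sum_{\bx\in\cC}B(S(\bx)).
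\]
By \eqref{eq:cond}, adding a new word $\bx$ to any set $\cC'$ changes $\Phi$ by
\begin{equation}
B(S(\bx))\,\big[\epsilon-W^n(S(\cC')|\bx)\big]. \label{eq:change}
\end{equation}

If $\bx\in\cC$, take $\cC'=\cC\setminus\{\bx\}$. By maximality \eqref{eq:change} is nonnegative, which by \eqref{eq:erasure} says that $\lambda(\bx)\le\epsilon$.

If $\bx\in T\setminus\cC$, take $\cC'=\cC$. Now \eqref{eq:change} is nonpositive, so $W^n(S(\cC)|\bx)\ge\epsilon$. This inequality is trivial for $\bx\in\cC$, so it holds on all of $T$, and $P(S(\cC))\ge\epsilon Q(T)$. For all large $n$ it follows that
\begin{align*}
|\cC|&\ge\sum_{\bx\in\cC}B(S(\bx))\ge B(S(\cC))\\
&\ge 2^{nR}P(S(\cC)\cap G)\ge\frac{\epsilon}{2}\,2^{nR}.
\end{align*}
Since $\epsilon$ and $R<I(Q,W)$ were arbitrary, $C_{0u}\ge I(Q,W)$.
\end{IEEEproof}

\subsection{Noisy feedback}

A backward disprover provides an acknowledgment that noise can destroy but cannot create. A lost acknowledgment only makes the receiver decode the same codeword again. This is harmless if consecutive messages never use the same codeword, which running sums guarantee.

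Given a forward codebook $\{\bc_0,\dots,\bc_{K-1}\}$, let $\cM=\{1,\dots,K-1\}$ and set
\[
s_0=0,\qquad s_i=(s_{i-1}+m_i)\bmod K.
\]
Time is divided into rounds of $n+\gamma$ channel uses, each following Algorithm~\ref{alg:round}. An idle link carries a fixed letter, and its outputs are ignored.

\begin{algorithm}
\DontPrintSemicolon
\caption{One round, with current message $m_i$ and a disprover triple $(x_c,x_e,y_c)$ of $W_{(b)}$}
\label{alg:round}
The transmitter sends $\bc_{s_i}$.\;
If the receiver decodes an index, it subtracts the previously decoded index (initially $0$) modulo $K$, and announces the difference unless it is $0$.\;
The receiver sends $\gamma$ copies of $x_c$ if it decoded, and $\gamma$ copies of $x_e$ if it erased.\;
The transmitter moves on to $m_{i+1}$ if and only if $y_c$ is among these $\gamma$ outputs.\;
\end{algorithm}

\begin{Theorem}[Asadi and Devroye \cite{Asadi17}]
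\label{thm:main}
Let $W_{(f)}$ and $W_{(b)}$ be DMCs with $C_{0u}^{(f)}>0$ and $C_{0u}^{(b)}>0$. Then
\begin{equation}
C_{0fa}^{noisy}\ge C_{0u}^{(f)}. \label{eq:main}
\end{equation}
Suppose also that there are a capacity-achieving input distribution $Q^*$ for $W_{(f)}$ and positive functions $A,B$ with $W_{(f)}(y|x)=A(x)B(y)$ whenever $Q^*(x)W_{(f)}(y|x)>0$. Then
\[
C_{0fa}^{noisy}=C_{0fa}=C^{(f)}.
\]
\end{Theorem}

\begin{IEEEproof}
\emph{Achievability.} The backward channel has a disprover triple. Otherwise all its inputs would reach the same outputs, every codebook with two or more words would always be erased, and $C_{0u}^{(b)}$ would be $0$. Fix $0<R<C_{0u}^{(f)}$ and $0<\epsilon<1$, and choose $\gamma\ge1$ with $(1-W_{(b)}(y_c|x_c))^\gamma\le\epsilon$. For large $n$, run Algorithm~\ref{alg:round} with $K\ge2^{nR}$ codewords whose erasure probabilities are at most $\epsilon$.

Whatever has happened before, a round is decoded and acknowledged with probability at least $(1-\epsilon)^2$. Hence
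\begin{equation}
E[D_i]\le\frac{n+\gamma}{(1-\epsilon)^2}\qquad\text{for every }i. \label{eq:delay}
\end{equation}
Since $x_e$ cannot produce $y_c$, the transmitter leaves $s_i$ only after $s_i$ has been decoded. The decoded indices are thus $s_1$ one or more times, then $s_2$ one or more times, and so on. Their successive differences are
\[
m_1,0,\dots,0,\ m_2,0,\dots,0,\ \dots,
\]
where the runs of zeros may be empty. So the code is zero-error, and by \eqref{eq:delay}
\[
\bar R_k\ge(1-\epsilon)^2\,\frac{\log(2^{nR}-1)}{n+\gamma}\qquad\text{for every }k.
\]
In particular the expected delay per bit is finite. Letting $n\to\infty$, then $\epsilon\to0$ and $R\to C_{0u}^{(f)}$, proves \eqref{eq:main}.

\emph{Converse.} Take any zero-error code and any $k$, and let $N\le D_1+\dots+D_k$ be the time of the $k$th announcement. Let $Z_j$ be the $j$th forward output if $j\le N$, and a new blank symbol otherwise. The value of $Z^{j-1}$ determines whether $N\ge j$. Given a value for which $N<j$, the symbol $Z_j$ is constant. Given any other value, $Z_j$ depends on $m^k$ only through the input to one use of $W_{(f)}$, so it carries at most $C^{(f)}$ bits about $m^k$. By the chain rule, for every $\ell$,
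\[
I(m^k;Z^\ell)\le C^{(f)}\sum_{j=1}^{\ell}\Pr(N\ge j)\le C^{(f)}E[N].
\]
When $N\le\ell$, the sequence $Z^\ell$ determines $m^k$. Therefore $H(m^k|Z^\ell)\le\Pr(N>\ell)\,k\log|\cM|$, which tends to $0$ as $\ell\to\infty$. It follows that $k\log|\cM|\le C^{(f)}E[N]$, and so $\bar R_k\le C^{(f)}$.

\emph{Tightness.} Under the factorization hypothesis, Theorem~\ref{thm:factor}, \eqref{eq:main} and the converse give
\[
C^{(f)}=I(Q^*,W_{(f)})\le C_{0u}^{(f)}\le C_{0fa}^{noisy}\le C^{(f)}.
\]
Finally, $C_{0u}^{(f)}>0$ forces $|\cY_{(f)}|\ge2$, so the noiseless channel on $\cY_{(f)}$ has positive $C_{0u}$. Taking it as the backward channel gives $C_{0fa}=C^{(f)}$.
\end{IEEEproof}

\section{Conclusion}

When both links have positive zero-undetected-error capacity, the bound \eqref{eq:main} rests on two facts: acknowledgments cannot be created by noise, and consecutive messages use different codewords. The state bit of \cite{Asadi17} secures the second fact at the cost of half the codebook, and running sums secure it at the cost of one codeword. Tightness for factorizing channels rests on the identity \eqref{eq:change}, whose two signs give both the reliability and the size of the code.

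\begin{thebibliography}{99}

\bibitem{Shannon56}
C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp. 8--19, 1956.

\bibitem{Massey07}
J.~L. Massey, lecture slides on zero-error communication, 2007, as reported in \cite{Asadi17}.

\bibitem{Asadi17}
M.~Asadi and N.~Devroye, ``The adaptive zero-error capacity for a class of channels with noisy feedback,'' arXiv:1704.01215, 2017.

\bibitem{Forney68}
G.~D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~2, pp. 206--220, 1968.

\bibitem{Bartlett69}
K.~A. Bartlett, R.~A. Scantlebury, and P.~T. Wilkinson, ``A note on reliable full-duplex transmission over half-duplex links,'' \emph{Commun. ACM}, vol.~12, no.~5, pp. 260--261, 1969.

\bibitem{Csiszar95}
I.~Csisz\'ar and P.~Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, pp. 35--43, 1995.

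\bibitem{Bunte14}
C.~Bunte and A.~Lapidoth, ``On the listsize capacity with feedback,'' arXiv:1311.0195, 2013.

\bibitem{Feinstein54}
A.~Feinstein, ``A new basic theorem of information theory,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol.~4, no.~4, pp. 2--22, 1954.

\bibitem{Barman15}
S.~Barman and O.~Fawzi, ``Algorithmic aspects of optimal channel coding,'' arXiv:1508.04095, 2015.

\bibitem{Jain16}
S.~Jain, F.~Farnoud, M.~Schwartz, and J.~Bruck, ``Duplication-correcting codes for data storage in the DNA of living organisms,'' arXiv:1606.00397, 2016.

\bibitem{Kovacevic19}
M.~Kova\v{c}evi\'c, ``Zero-error capacity of duplication channels,'' arXiv:1902.06275, 2019.

\bibitem{Sahai07}
A.~Sahai, ``Balancing forward and feedback error correction for erasure channels with unreliable feedback,'' arXiv:0712.0871, 2007.

\bibitem{Burnashev76}
M.~V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, no.~4, pp. 250--265, 1976.

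\bibitem{Polyanskiy11}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp. 4903--4925, 2011.

\end{thebibliography}

\end{document}
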